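# The Price of a Coverage Constraint in Adversarial Training with a Rejection Option

Claude

*Autonomous unpublished manuscript*

## Abstract

A rejection option can be specified by a *cost* for abstaining or by a target *coverage*. Kato, Cui, and Fukuhara proposed adversarial training in both forms. We prove that, under attack, the second form can be statistically harder than the first by an unbounded factor. We consider binary labels, deterministic predictors, and classes whose graphs have VC dimension at most $d$. With a rejection cost of at most $1/2$, excess risk $\alpha$ is attainable from $O(d/\alpha^2)$ examples. If instead the coverage may miss its target by at most $\tau$, where $0<\tau\le\alpha\le10^{-3}$, the worst-case number of labels is

$$\Theta\!\left(\frac{d\log(1/\tau)}{\alpha^2}\right).$$

The lower bound uses $\ell_\infty$ attacks in high dimension and holds even for improper learners that know the input distribution. The upper bound holds for all perturbation sets and also uses $O(d/\tau^5)$ unlabeled examples. Furthermore, we construct one class on $\mathbb R^4$, with $d\le4$, that cannot be learned under $\ell_2$ attacks when no shortfall in coverage is allowed.

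## 1 Introduction

Small perturbations of an input can change the prediction of an accurate classifier. One defense is to let the classifier abstain. Kato et al. (2020) developed this idea as *adversarial training with a rejection option* (ATRO), in which a classifier and a rejection function are trained against the same attacker.

ATRO has two formulations. The first charges a cost for each rejection, following Chow (1970) and Cortes et al. (2016). For it, Kato et al. give a generalization bound of order $n^{-1/2}$ for a surrogate loss and linear models. The second, in their Remark 4, builds on SelectiveNet (Geifman and El-Yaniv, 2019) and prescribes the fraction of inputs to be accepted. It comes with experiments but no guarantee. Without an attacker, the two formulations have the same family of optimal strategies (Franc et al., 2021). One may therefore hope that a sufficiently good learner attains the same guarantees for both.

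We show that no learner does, as long as its output is a deterministic predictor. Our first contribution is a pair of lower bounds. Let $\alpha$ be the excess error and $\tau$ the permitted shortfall in coverage, with $0<\tau\le\alpha\le10^{-3}$. For every $d$, some class of dimension at most $d$ requires $\Omega(d\log(1/\tau)/\alpha^2)$ labels. For $\tau=0$, a fixed class on $\mathbb R^4$ is not learnable at all. Our second contribution is an inefficient algorithm that matches the first bound for every class, with the help of unlabeled data.

The closest earlier work concerns robust learning with a single objective. Montasser et al. (2019) showed that proper learners can fail on VC classes and that improper learners always succeed. Montasser (2026) made the sample complexity linear in the VC dimension, and Hanneke and Shaeiri (2026) obtained the optimal agnostic bound $O(d/\alpha^2)$. For a single robust risk, an attacker thus does not increase the distribution-free sample complexity. Our results show that this conclusion fails under a coverage constraint. Chen et al. (2023) and Palumbo et al. (2023) study robust losses with rejection, and Attias et al. (2022) study robust learning with unlabeled data. We know of no earlier lower bound above the VC rate for robust learning under a coverage constraint.

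## 2 Problem Setting

Let $P$ be a distribution on $\mathcal X\times\{-1,+1\}$ with input marginal $P_X$. A *predictor* is a function $h:\mathcal X\to\{-1,+1,\bot\}$, where $\bot$ denotes rejection. An ATRO pair $(r,f)$ gives the predictor that rejects where $r\le0$ and returns the sign of $f$ elsewhere.

The *dimension* of a class $\mathcal H$ is the VC dimension of the graphs $\{(z,h(z)):z\in\mathcal X\}$, $h\in\mathcal H$. If the signs of $r$ and $f$ range over classes of VC dimension at most $d_0$, the dimension is $O(d_0)$ by Sauer's lemma. Logarithms are natural, implicit constants are universal, and we assume measurability throughout.

### 2.1 Adversarial Attack

A white-box attacker may replace $x$ by any point of a known nonempty set $U(x)$. In our lower bounds, $U(x)$ is a closed norm ball of radius one.

We say that $h$ *errs on* $(x,y)$ if $h(z)=-y$ for some $z\in U(x)$. We say that $h$ *covers* $x$ if $h(z)\ne\bot$ for all $z\in U(x)$. The probabilities of these events are $\mathrm{Err}(h)$ and $\mathrm{Cov}(h)$.

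### 2.2 Two Formulations of Rejection

For a cost $c\in(0,1/2]$, the adversarial risk of ATRO is

$$R_c(h)=\mathbb E\max_{z\in U(x)}\big\{\mathbf 1[h(z)=-y]+c\,\mathbf 1[h(z)=\bot]\big\}.$$

For a target coverage $\kappa$ that some member of $\mathcal H$ meets, let

$$\mathrm{OPT}_\kappa=\inf\{\mathrm{Err}(h):h\in\mathcal H,\ \mathrm{Cov}(h)\ge\kappa\}.$$

A predictor $g$ is *successful* if

$$\mathrm{Err}(g)\le\mathrm{OPT}_\kappa+\alpha\qquad\text{and}\qquad\mathrm{Cov}(g)\ge\kappa-\tau.\tag{1}$$

An *$(\alpha,\tau)$-learner* receives $\kappa$, i.i.d. labeled examples, and i.i.d. unlabeled examples. For every $P$ and every such $\kappa$, it returns a successful predictor with probability at least $2/3$. The learner may be randomized, and its output need not belong to $\mathcal H$.

## 3 Lower Bounds under a Coverage Constraint

We first record two cases in which $O(d/\alpha^2)$ labels suffice. We then state the lower bounds.

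### 3.1 Learning without the Attacker or without the Constraint

Suppose that $U(x)=\{x\}$ and $P_X$ is known. Minimizing the empirical error over the feasible members of $\mathcal H$ then achieves (1) from $O(d/\alpha^2)$ labels, even for $\tau=0$. The same number suffices under attack when rejection has a cost.

**Proposition 1.** *Let $\mathcal H$ have dimension at most $d$, where $d\ge1$, and let $c\in(0,1/2]$. For every $U$, some learner uses $O(d/\alpha^2)$ examples and returns $g$ with $R_c(g)\le\inf_{h\in\mathcal H}R_c(h)+\alpha$ with probability at least $2/3$.*

Appendix A derives this from the theorem of Hanneke and Shaeiri (2026).

### 3.2 Lower Bound for $\ell_\infty$ Attacks

**Theorem 1.** *Let $d\ge1$ and $0<\tau\le\alpha\le10^{-3}$. There are an integer $D\le\tau^{-(d+1)/2}$ and a class of dimension at most $d$ on $\mathbb R^D$ such that, under $\ell_\infty$ attacks of radius one, every $(\alpha,\tau)$-learner needs*

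$$\Omega\big(d\log(1/\tau)/\alpha^2\big)$$

*labels. This holds even if the learner is given $P_X$.*

In particular, when both tolerances equal $\alpha$, the usual sample size $O(d/\alpha^2)$ is insufficient.

The proof is in Appendix B. The constraint forces the learner to accept about a $1/q$ fraction of certain inputs, indexed by $\mathbb F_q^{d+1}$, with $q$ of order $\tau^{-1/2}$. Errors occur when a random parabola meets the accepted set. A hyperplane meets the parabola in at most two points, which makes hyperplanes extremal among *all* sets of that size. An improper learner therefore gains nothing and must identify one of $q^d$ hyperplanes, although their VC dimension is only $d$.

**Remark 1 (Selective risk).** SelectiveNet divides the probability of error by the probability of acceptance. Theorem 1 remains true when $\mathrm{Err}$ is replaced by the largest value of this ratio that the attacker can force. We verify this at the end of Appendix B.

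### 3.3 An Unlearnable Class in Four Dimensions

The class in Theorem 1 depends on $\tau$. The next class does not.

**Theorem 2.** *There is a class of dimension at most $4$ on $\mathbb R^4$ with the following property under $\ell_2$ attacks of radius one. For all $0<\tau\le\alpha\le10^{-3}$, every $(\alpha,\tau)$-learner needs $\Omega(\log(1/\tau)/\alpha^2)$ labels, even if it is given $P_X$. Consequently, no finite number of labels suffices for a $(10^{-3},0)$-learner.*

The proof is in Appendix C.

**Remark 2 (Randomized rejection).** Both theorems concern predictors that are deterministic at test time, as are the pairs $(r,f)$ of ATRO. They make no claim about predictors that reject at random after the attack.

## 4 Algorithm with Optimal Label Complexity

**Theorem 3.** *Let $\mathcal H$ have dimension at most $d$, where $d\ge1$, let $U$ be arbitrary, and let $0<\tau\le\alpha\le10^{-3}$. There is an $(\alpha,\tau)$-learner that uses $O(d\log(1/\tau)/\alpha^2)$ labeled and $O(d/\tau^5)$ unlabeled examples. It is not given $P_X$.*

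We describe the learner here and analyze it in Appendix D.

### 4.1 Weak Predictors and Error Certificates

A *constraint* is a pair $(x,s)\in\mathcal X\times\{-1,+1,\bot\}$. A predictor *violates* it if it takes the value $s$ somewhere in $U(x)$, and *satisfies* it otherwise. Erring on $(x,y)$ means violating $(x,-y)$, and covering $x$ means satisfying $(x,\bot)$. Lemma 3 provides a weak learner $\mathcal A$ that maps a multiset of $m=\Theta(d)$ constraints to a predictor.

For a large universal constant $C_0$, set

$$n=\Big\lceil\frac{C_0d\log(1/\tau)}{\alpha^2}\Big\rceil,\quad N=\Big\lceil\frac{C_0d}{\tau^5}\Big\rceil,\quad J=\Big\lceil\log_4\frac{16}{\alpha}\Big\rceil,\quad K=m\log\frac{e(n+N+m)}{m},\quad\eta=\frac Kn.$$

Draw $n$ labeled examples $(x_i,y_i)$, with empirical measure $P_n$, and $N$ unlabeled examples $x'_k$. They give $n+N$ indexed constraints, namely $(x_i,-y_i)$ and $(x'_k,\bot)$.

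A *code* $\gamma$ of length $j\in\{1,\dots,J\}$ is a sequence of $j$ multisets of $m$ indices each. There are at most $e^{jK}$ such codes. Apply $\mathcal A$ to each multiset, and let $g_\gamma$ be the pointwise plurality vote of the $j$ outputs. Ties are always broken in a fixed order.

Let $G_i$ be the set of pairs $(x,y)$ on which the vote of the first $i$ outputs errs, and let $G_0=\emptyset$. With the universal constant $C_1$ of Lemma 4, define the *certificate*

$$B(\gamma)=P_n(G_j)+C_1\sum_{i=1}^j\Big(\sqrt{i\eta\,P_n(G_i\triangle G_{i-1})}+i\eta\Big).\tag{2}$$

This quantity depends only on the data. With high probability it bounds $\mathrm{Err}(g_\gamma)$.

### 4.2 Training

1. Let $\hat h$ minimize the empirical error among the members of $\mathcal H$ that cover at least a $\kappa-\tau/4$ fraction of the unlabeled examples. Let $T$ index the unlabeled examples that $\hat h$ covers. If there is no such member, or $T$ is empty, reject everywhere.

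2. Choose a distribution $\pi$ on codes that minimizes $\mathbb E_\pi B(\gamma)+t$, where
$$u(x)=\pi(g_\gamma\text{ does not cover }x),\qquad t=\max_{k\in T}u(x'_k).$$

3. Let $p_s(z)=\pi(g_\gamma(z)=s)$. For $\theta\in[0,1]$, define
$$\hat g_\theta(z)=\begin{cases}\bot&\text{if }p_\bot(z)>t+\alpha/4,\\+1&\text{if }p_\bot(z)\le t+\alpha/4\text{ and }p_{+1}(z)\ge\theta,\\-1&\text{otherwise.}\end{cases}$$

4. Return the $\hat g_\theta$ with the least empirical error on $n$ fresh labeled examples.

## 5 Conclusion

For deterministic predictors under attack, a rejection cost and a coverage constraint are different learning problems. For $0<\tau\le\alpha\le10^{-3}$, the constraint multiplies the worst-case label complexity by $\Theta(\log(1/\tau))$. With no slack, it can prevent even improper learning. We have not determined the optimal number of unlabeled examples, or the label complexity when $\tau$ is much larger than $\alpha$.

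## Ethics Statement

These are worst-case results and do not assess any deployed system. A guarantee on overall coverage also does not prevent rejections from concentrating on one group of users.

## Appendix A: Proof of Proposition 1

We use the following result.

**Proposition 2 (Hanneke and Shaeiri, 2026, Theorem 1).** *For every binary class of VC dimension $d$ and every perturbation map, some learner uses $O((d+\log(1/\delta))/\alpha^2)$ examples and, with probability at least $1-\delta$, has robust error within $\alpha$ of the infimum over the class.*

*Proof of Proposition 1.* Consider the binary functions $(z,s)\mapsto\mathbf 1[h(z)=s]$ on $\mathcal X\times\{\pm1\}$, with perturbation sets $U(x)\times\{s\}$. Their VC dimension is at most $d$. Convert each example $(x,y)$ into $((x,y),1)$ with probability $c$, and into $((x,-y),0)$ otherwise. The binary function associated with $h$ then has robust error exactly $R_c(h)$.

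Let $\varphi$ be the output of the learner in Proposition 2. Set $g(z)=s$ if $\varphi(z,s)=1$ and $\varphi(z,-s)=0$, and set $g(z)=\bot$ if there is no such $s$. For an example $(x,y)$, let

$$a=\mathbf 1[\exists z\in U(x):\varphi(z,y)=0],\qquad b=\mathbf 1[\exists z\in U(x):\varphi(z,-y)=1].$$

The loss of $g$ is zero if $a=b=0$, at most $c$ if $a+b=1$, and at most one otherwise. Since $c\le1-c$, it is at most $ca+(1-c)b$. The expectation of this quantity is the robust error of $\varphi$. ∎

## Appendix B: Proof of Theorem 1

In Appendices B and C, let $\beta=240\alpha<1/4$. We use a standard form of Fano's inequality.

**Lemma 1.** *Let $\{P_w\}$ be a finite family of distributions with a common input marginal. Suppose that $\mathrm{KL}(P_w\|Q)\le4\beta^2$ for some $Q$ and all $w$. Suppose also that, for a common target $\kappa$, each predictor is successful for at most a fraction $\rho$ of the family. Then an $(\alpha,\tau)$-learner with $n$ labels, even one given the marginal, satisfies*

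$$4\beta^2n\ge\tfrac23\log(1/\rho)-\log2.$$

*Proof.* Draw $w$ uniformly. The mutual information between $w$ and the output is at most $4\beta^2n$. Success has probability at least $2/3$ under their joint law and at most $\rho$ under the product of their marginals. Apply the data-processing inequality to the indicator of success. ∎

Let $q$ be the power of two with $q\le(4\tau)^{-1/2}<2q$. Since $\tau\le10^{-3}$, we have $q\ge8$ and $q\ge\tau^{-1/4}$. Define

$$A=\mathbb F_q^d\times\mathbb F_q,\qquad T_w=\{(\xi,\langle w,\xi\rangle):\xi\in\mathbb F_q^d\}\quad(w\in\mathbb F_q^d).$$

Draw $(\xi_0,v_0)$ and $(\xi_1,v_1)$ independently and uniformly from $A$. They define a random parabola

$$\omega=\{a(t):t\in\mathbb F_q\},\qquad a(t)=(\xi_0+t\xi_1,\ v_0+tv_1+t^2).$$

For $S\subseteq A$, let $W_S$ be the event $\omega\cap S\ne\emptyset$. Write $W_w=W_{T_w}$ and $p=(q+1)/(2q)$.

**Lemma 2.**

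1. *$\Pr(W_w)=p$ for every $w$.*
2. *If $\delta\ge0$ and $|S|/|A|\ge1/q-\delta$, then $\Pr(W_S)\ge p-\delta-q^2\delta^2/2$.*
3. *If $w\ne w'$, then $\Pr(W_w\triangle W_{w'})>0.49$.*

*Proof.* For $t\ne t'$, the pair $(a(t),a(t'))$ is uniform on $A^2$. Let $X$ count the values of $t$ with $a(t)\in S$. Bonferroni's inequality gives $\mathbf 1[X\ge1]\ge X-\binom X2$, with equality when $X\le2$. If $S$ has density exactly $1/q-\delta$, then

$$\Pr(W_S)\ge q\Big(\frac1q-\delta\Big)-\binom q2\Big(\frac1q-\delta\Big)^2=p-\delta-\binom q2\delta^2.\tag{3}$$

The right side decreases in $\delta\ge0$, and a set of density above $1/q$ contains one of density exactly $1/q$. This proves part 2.

For $S=T_w$, the variable $X$ counts the roots of the monic quadratic

$$t^2+(v_1-\langle w,\xi_1\rangle)t+(v_0-\langle w,\xi_0\rangle).$$

Hence $X\le2$, and (3) holds with equality and $\delta=0$. This proves part 1.

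For $w\ne w'$, the four nonleading coefficients of the two quadratics are independent and uniform. Thus $W_w$ and $W_{w'}$ are independent. Their symmetric difference has probability $2p(1-p)=(1-q^{-2})/2>0.49$. ∎

*Proof of Theorem 1.* We work in $\mathbb R^A$, so $D=q^{d+1}$. Let $e_a$ be the standard basis vectors, $\mathbf 1$ the all-ones vector, and $\mathbf 1_\omega$ the indicator vector of $\omega$. Define $P_w$ as follows.

| Type | Input | Total mass | Label |
|---|---|---|---|
| Positive guard | $\mathbf 1$ | $1/4$ | $+1$ |
| Negative guard | $0$ | $1/4$ | $-1$ |
| Easy point | $-3\cdot\mathbf 1$ | $1/4$ | $+1$ |
| Anchors | $3e_a$, with $a$ uniform | $1/8$ | $-1$ |
| Parabolas | $\mathbf 1_\omega$ | $1/8$ | $-1$ with probability $\frac12+\beta\,\mathbf 1[\omega\cap T_w=\emptyset]$ |

The input marginal does not depend on $w$. Let $Q$ be the same distribution with fair labels on the parabolas. Then $\mathrm{KL}(P_w\|Q)\le4\beta^2$.

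The unit $\ell_\infty$ balls around these inputs have the following properties.

- The ball of the easy point meets no other ball.
- The anchor balls are pairwise disjoint and do not meet $U(0)$.
- The origin lies in the balls of both guards and of every parabola.
- $U(\mathbf 1_\omega)$ meets $U(3e_a)$ if and only if $a\in\omega$, in which case it contains $2e_a$.
- For every $a$, the point $2e_a$ lies in $U(3e_a)\cap U(\mathbf 1)$.

*The class.* Let $h_w$ predict $+1$ on the ball of the easy point and on $U(3e_a)$ for $a\in T_w$. It rejects elsewhere.

Suppose that the graphs of these predictors shatter $d+1$ points. Then the sets $T_w$ shatter $d+1$ elements $(\xi^{(i)},v^{(i)})$ of $A$. Some $\xi^{(i)}$ is a linear combination of the others. The equations $\langle w,\xi^{(j)}\rangle=v^{(j)}$ have a common solution, so the $i$th follows from the others. This contradicts shattering, and the dimension is at most $d$.

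Set $\kappa=\frac14+\frac1{8q}$. Under $P_w$,

$$\mathrm{Cov}(h_w)=\kappa,\qquad8\,\mathrm{Err}(h_w)=\frac1q+\frac p2<\frac12.\tag{4}$$

*A successful predictor determines $w$.* Let $g$ be successful for $P_w$, and let $S=\{a:g\text{ covers }3e_a\}$. By (4), $\mathrm{Err}(g)<1/4$, so $g$ errs on neither guard. Hence $g(0)=\bot$, and $g$ covers no guard and no parabola. The coverage requirement gives $|S|/|A|\ge1/q-8\tau$. Since $q^2\tau\le1/4$, Lemma 2 yields

$$\Pr(W_S)\ge p-16\tau.\tag{5}$$

For $a\in S$, the point $2e_a$ is accepted and lies in the ball of the positive guard. Therefore $g(2e_a)=+1$. It follows that $g$ errs on every anchor in $S$ and on every negatively labeled parabola that meets $S$. Thus

$$8\,\mathrm{Err}(g)\ge\frac{|S|}{|A|}+\frac12\Pr(W_S)+\beta\Pr(W_S\setminus W_w)\ge8\,\mathrm{Err}(h_w)-16\tau+\beta\Pr(W_S\setminus W_w).$$

Because $\mathrm{Err}(g)\le\mathrm{Err}(h_w)+\alpha$ and $\tau\le\alpha$, we obtain $\Pr(W_S\setminus W_w)\le24\alpha/\beta=0.1$. With (5), this gives

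$$\Pr(W_S\triangle W_w)=2\Pr(W_S\setminus W_w)+p-\Pr(W_S)\le0.216.$$

The set $S$ depends only on $g$. By part 3 of Lemma 2 and the triangle inequality, $g$ is successful for at most one $w$. Lemma 1, with $\rho=q^{-d}$, now gives

$$4\beta^2n\ge\tfrac23d\log q-\log2\ge\tfrac13d\log q\ge\tfrac1{12}d\log(1/\tau).\qquad∎$$

*Proof of Remark 1.* Let $\mathrm{Acc}(g)$ be the probability that $g$ equals $y$ throughout $U(x)$. The attacker maximizes the selective risk by causing an error when possible, and otherwise a rejection when possible. The resulting ratio is $\mathrm{Err}(g)/(\mathrm{Err}(g)+\mathrm{Acc}(g))$, which is at least $\mathrm{Err}(g)$.

Let $\psi(s)=s/(s+1/4)$. The ratio of $h_w$ is $\psi(\mathrm{Err}(h_w))<1/5$. If the ratio of $g$ exceeds it by at most $\alpha$, then $\mathrm{Err}(g)<1/4$. As above, $g$ then covers no guard or parabola and errs on every anchor that it covers. Hence $\mathrm{Acc}(g)\le1/4$, and

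$$\psi(\mathrm{Err}(g))\le\psi(\mathrm{Err}(h_w))+\alpha.$$

Since $\psi'\ge1$ on $[0,1/4]$, we get $\mathrm{Err}(g)\le\mathrm{Err}(h_w)+\alpha$. The preceding proof applies. ∎

## Appendix C: Proof of Theorem 2

We use Lenz's configuration of two orthogonal circles (see Erdős, 1960). As in Montasser et al. (2019), we keep the dimension small by giving each hypothesis its own exceptional points.

*The class.* Let $\Gamma_1$ and $\Gamma_2$ be the circles of radius $\sqrt2$ about the origin in the first two and the last two coordinates of $\mathbb R^4$, respectively. Any $a\in\Gamma_1$ and $b\in\Gamma_2$ are at distance $2$, so

$$U(a)\cap U(b)=\{(a+b)/2\}.\tag{6}$$

Let $o=(0,0,2,0)$ and $x_0=(10,0,0,0)$. The point $o$ is at distance $\sqrt6>2$ from $\Gamma_1$ and at distance $2-\sqrt2<1$ from $\Gamma_2$. Choose distinct points $b_1,b_2,\ldots\in\Gamma_2$ within distance one of $o$. Choose distinct points $a_\sigma\in\Gamma_1$, one for each finite sign string $\sigma$. The midpoints $z_{\sigma,i}=(a_\sigma+b_i)/2$ are all distinct.

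Let $h_\sigma(z_{\sigma,i})=\sigma_i$ for $i\le|\sigma|$. Let $h_\sigma=+1$ on the rest of $U(a_\sigma)\cup U(x_0)$, and let $h_\sigma=\bot$ elsewhere.

To bound the dimension, fix five points of $\mathbb R^4$. For each such point $z$, the set $\{a\in\Gamma_1:z\in U(a)\}$ is an arc, possibly empty or full. The endpoints of these arcs divide $\Gamma_1$ into at most $20$ points and open arcs. Hence the predictors that take no negative value on the five points have at most $20$ restrictions to them. Each point is labeled $-1$ by at most one predictor. There are thus at most $25<2^5$ restrictions, and the dimension is at most $4$.

*The distributions.* Let $k$ be the largest integer with $2^{-k}>8\tau$. Then $k\ge6$ and $2^{-k}\le16\tau$. For $\sigma\in\{\pm1\}^k$, define $P_\sigma$ as follows.

- Each of $(o,+1)$, $(o,-1)$, and $(x_0,+1)$ has mass $1/4$.
- Mass $1/8$ is spread uniformly over the examples $(a_{\sigma'},+1)$, $\sigma'\in\{\pm1\}^k$.
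- Mass $1/8$ is spread uniformly over $b_1,\dots,b_k$. The label of $b_i$ is $\sigma_i$ with probability $\frac12+\beta$.

The input marginal does not depend on $\sigma$. The divergence from the version with fair labels on the $b_i$ is at most $4\beta^2$.

Set $\kappa=\frac14+2^{-k}/8$, which $h_\sigma$ meets. By (6), the point $z_{\sigma,i}$ is the only point of $U(b_i)$ that $h_\sigma$ accepts, and it lies in $U(a_{\sigma'})$ only for $\sigma'=\sigma$. Also, $h_\sigma$ rejects throughout $U(o)$. Therefore

$$8\,\mathrm{Err}(h_\sigma)\le\tfrac12-\beta+2^{-k}\le\tfrac12-\beta+16\tau.\tag{7}$$

*A successful predictor nearly determines $\sigma$.* Let $g$ be successful for $P_\sigma$. Then $\mathrm{Err}(g)<1/4$, so $g(o)=\bot$. Hence $g$ covers neither $o$ nor any $b_i$. Since $\kappa-\tau>1/4$, it covers some $a_{\sigma'}$ with $|\sigma'|=k$. Take the first such $\sigma'$ in a fixed order, and set $\hat\sigma_i=g(z_{\sigma',i})\in\{\pm1\}$. The string $\hat\sigma$ depends only on $g$.

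Let $\Delta$ be the Hamming distance between $\hat\sigma$ and $\sigma$. The errors on the $b_i$ give

$$8\,\mathrm{Err}(g)\ge\tfrac12-\beta+2\beta\Delta/k.$$

Comparing with (7), we find $\Delta/k\le24\alpha/(2\beta)=1/20$. By Hoeffding's inequality, at most a fraction $e^{-0.4k}$ of all strings are this close to $\hat\sigma$. Lemma 1 gives

$$4\beta^2n\ge\tfrac4{15}k-\log2\ge k/7=\Omega(\log(1/\tau)).$$

Finally, an $(\alpha,0)$-learner is an $(\alpha,\tau)$-learner for every $\tau>0$. Letting $\tau\to0$ proves the last assertion. ∎

## Appendix D: Proof of Theorem 3

The weak learner and the validated threshold adapt the binomial bagging of Hanneke and Shaeiri (2026) to three output values; see also Montasser (2026). The use of boosting for robust sample compression follows Montasser et al. (2019). The additional ingredients are the stopped chaining argument in Lemma 5 and the minimax step that enforces coverage.

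**Lemma 3.** *There are an integer $m=\Theta(d)$, with $m\ge d$, and a map $\mathcal A$ from multisets of $m$ constraints to predictors with the following property. Let $\mu$ be a finitely supported distribution on constraints, all satisfied by one member of $\mathcal H$. Then, for some multiset from the support of $\mu$, the output of $\mathcal A$ violates constraints of total $\mu$-mass at most $1/511$.*

*Proof.* For each finite multiset $I$ of constraints, fix $h_I\in\mathcal H$ that satisfies all of them, or an arbitrary member if none does. Let $\mathcal A$ return the plurality vote of $h_I$ over the $2^m$ subsamples $I$ of its input.

Take $m+1$ constraints $(x_i,s_i)$ from the support of $\mu$. Let $L$ be the set of $i$ such that the output on the other $m$ constraints violates the $i$th. For $i\in L$, fix $z_i\in U(x_i)$ at which this output equals $s_i$.

Draw independent uniform signs $\sigma_i$, and let $I$ consist of the constraints with $\sigma_i=-1$. Fix $i\in L$. Given $\sigma_i=-1$, the event $h_I(z_i)=s_i$ is impossible. Given $\sigma_i=+1$, it has probability at least $1/3$. Therefore

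$$\frac{|L|}6\le\mathbb E\sup_{h\in\mathcal H}\sum_{i\in L}\sigma_i\mathbf 1[h(z_i)=s_i]=O\big(\sqrt{d|L|}\big),$$

by the standard Rademacher bound for VC classes (Dudley, 1978). Thus $|L|=O(d)$. By exchangeability, the output on $m$ independent draws from $\mu$ violates expected mass $O(d/(m+1))$. Take $m$ to be a sufficiently large multiple of $d$. ∎

The parameters in Section 4.1 satisfy $n\le N$ and $K=O(d\log(C_0/\tau))$. Hence

$$\eta=O\big(\alpha^2\log C_0/C_0\big).\tag{8}$$

**Lemma 4.** *There is a universal constant $C_1$, independent of $C_0$, such that with probability at least $0.95$ every code satisfies $\mathrm{Err}(g_\gamma)\le B(\gamma)$.*

*Proof.* By telescoping, it suffices to show that every code, of every length $j$, satisfies

$$(P-P_n)(G_j)-(P-P_n)(G_{j-1})\le C_1\Big(\sqrt{j\eta\,P_n(G_j\triangle G_{j-1})}+j\eta\Big).\tag{9}$$

Note that $K\ge m\ge1$. If $jm>n/2$, then (9) holds for any $C_1\ge4$.

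Otherwise, fix the code. Condition on the unlabeled sample and on the labeled examples that the code names. The sets $G_j\setminus G_{j-1}$ and $G_{j-1}\setminus G_j$ are now fixed. At least $n/2$ independent labeled examples remain; let $P'$ be their empirical measure. For either set $F$, Bernstein's inequality gives

$$|P(F)-P'(F)|=O\big(\sqrt{j\eta\,P'(F)}+j\eta\big)$$

except with probability $2e^{-6jK}$. Moreover, $|P'(F)-P_n(F)|\le jm/n\le j\eta$. These estimates imply (9). The total failure probability is at most $\sum_{j\ge1}4e^{jK}e^{-6jK}<0.05$. ∎

Write $\widehat{\mathrm{Err}}(h)$ for the fraction of the first $n$ labeled examples on which $h$ errs.

**Lemma 5.** *If $C_0$ is sufficiently large, the following holds for every sample. Let $h\in\mathcal H$, and let $\nu$ be a distribution on the unlabeled examples that $h$ covers. Then some code $\gamma$ satisfies*

$$B(\gamma)+\nu(g_\gamma\text{ does not cover }x)\le\widehat{\mathrm{Err}}(h)+\alpha/4.$$

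*Proof.* Let $E$ be the set of pairs on which $h$ errs. Let $\mu$ give mass $1/n$ to the constraint of each labeled example outside $E$, and let it equal $\nu$ on the unlabeled constraints. Its total mass lies in $[1,2]$, and $h$ satisfies every constraint in its support.

*Boosting.* We choose $J$ multisets in turn. Let $M_j$ count, for each constraint, how many of the first $j$ weak predictors violate it. Choose the $j$th multiset by applying Lemma 3 to the distribution proportional to $512^{M_{j-1}}\mu$. The total weight at most doubles in each round, so $\int512^{M_j}d\mu\le2\cdot2^j$.

If the plurality vote of the first $j$ predictors violates a constraint, then $M_j\ge j/3$, so $512^{M_j}\ge8^j$. The $\mu$-mass $b_j$ violated by this vote therefore satisfies

$$b_j\le\delta_j:=2\cdot4^{-j}.$$

*Stopping.* Let $a_j=P_n(E\setminus G_j)$. Let $\ell$ be the first $j\in\{1,\dots,J\}$ with $a_j>\delta_j$, or $J$ if there is none. Let $\gamma$ consist of the first $\ell$ multisets, and put $v=\max\{a_\ell-\delta_\ell,0\}$. Then

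$$P_n(G_\ell)+\nu(g_\gamma\text{ does not cover }x)=\widehat{\mathrm{Err}}(h)-a_\ell+b_\ell\le\widehat{\mathrm{Err}}(h)-v+\delta_J.\tag{10}$$

Indeed, if $v>0$ then $b_\ell-a_\ell\le-v$, and if $v=0$ then $\ell=J$.

For $0\le j<\ell$, we have $P_n(G_j\triangle E)\le2\delta_j$. Also, $P_n(G_\ell\triangle E)\le2\delta_\ell+v$. Consequently,

$$P_n(G_j\triangle G_{j-1})\le10\delta_j+v\,\mathbf 1[j=\ell]\qquad(1\le j\le\ell).$$

The second term of (2) is thus at most

$$C_1\sum_{j=1}^J\big(\sqrt{10j\eta\delta_j}+j\eta\big)+C_1\sqrt{J\eta v}\le v+O\big(\sqrt\eta+J^2\eta\big).$$

Here we used the convergence of $\sum_j\sqrt{j\delta_j}$ and the inequality $C_1\sqrt{J\eta v}\le v+C_1^2J\eta/4$.

When we add this bound to (10), the terms in $v$ cancel. We have $\delta_J\le\alpha/8$ and $J=O(\log(1/\alpha))$. By (8), the term $O(\sqrt\eta+J^2\eta)$ is at most $\alpha/8$ for large $C_0$. ∎

*Proof of Theorem 3.* Fix $h^*\in\mathcal H$ with $\mathrm{Cov}(h^*)\ge\kappa$ and $\mathrm{Err}(h^*)\le\mathrm{OPT}_\kappa+\alpha/8$. By Hoeffding's inequality, with probability at least $0.95$, the predictor $h^*$ is eligible in Step 1 and has empirical error at most $\mathrm{Err}(h^*)+\alpha/8$. On this event,

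$$\widehat{\mathrm{Err}}(\hat h)\le\mathrm{OPT}_\kappa+\alpha/4.$$

If $T$ is empty, then $\kappa\le\tau/4$ and rejecting everywhere is successful. We therefore assume that $T$ is nonempty.

*Error.* Consider the finite zero-sum game in which one player chooses a code $\gamma$, the other chooses $k\in T$, and the first pays

$$B(\gamma)+\mathbf 1[g_\gamma\text{ does not cover }x'_k].$$

By Lemma 5 and the minimax theorem, the distribution in Step 2 satisfies $\mathbb E_\pi B(\gamma)+t\le\widehat{\mathrm{Err}}(\hat h)+\alpha/4$. On the event of Lemma 4,

$$\mathbb E_\pi\mathrm{Err}(g_\gamma)+t\le\mathrm{OPT}_\kappa+\alpha/2.\tag{11}$$

Fix $(x,y)$ and let $\lambda=\pi(g_\gamma\text{ errs on }(x,y))$. Then $p_{-y}(z)\le\lambda$ for all $z\in U(x)$. If $y=-1$, the predictor $\hat g_\theta$ errs only when $\theta\le\lambda$. If $y=+1$, it errs only when some accepted $z\in U(x)$ satisfies

$$\theta>p_{+1}(z)=1-p_{-1}(z)-p_\bot(z)\ge1-\lambda-t-\alpha/4.$$

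In either case, a uniform $\theta$ causes an error with probability at most $\lambda+t+\alpha/4$. Averaging over $(x,y)$ and using (11), we find a value of $\theta$ with $\mathrm{Err}(\hat g_\theta)\le\mathrm{OPT}_\kappa+3\alpha/4$.

For each label, the error sets of the predictors $\hat g_\theta$ are nested in $\theta$. These error sets therefore have VC dimension at most two. With probability at least $0.95$, Step 4 loses at most $\alpha/4$, which gives the first inequality in (1).

*Coverage.* Since $p_\bot(z)\le u(x)$ for $z\in U(x)$, every $\hat g_\theta$ covers the set $\{u\le t+\alpha/4\}$. Let $P_N$ be the empirical measure of the unlabeled sample. By construction, $P_N(u\le t)\ge\kappa-\tau/4$. We pass from $P_N$ to $P_X$ by the sampling argument of Schapire et al. (1998).

Let $M=\lceil32\alpha^{-2}\log(4/\tau)\rceil$. Consider all sets of the form

$$V=\{x:\text{at most }i\text{ of }g_{\gamma_1},\dots,g_{\gamma_M}\text{ fail to cover }x\},\qquad0\le i\le M.$$

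They have at most $(M+1)e^{2MJK}$ descriptions, each naming at most $MJm$ unlabeled examples. For a fixed description, condition on those examples and on the labeled sample, and apply Hoeffding's inequality to the remaining unlabeled examples. A union bound shows that, with probability at least $0.95$, all these sets satisfy

$$P_N(V)-P_X(V)\le O\big(\sqrt{MJK/N}\big)\le\tau/4.\tag{12}$$

The last inequality holds for large $C_0$, because $\tau\le\alpha$ implies $MJK/N=O(\tau^3\log^3(1/\tau)\log C_0/C_0)$.

Now draw $M$ codes independently from $\pi$. Let $\hat u(x)$ be the fraction of their predictors that fail to cover $x$, and let $V=\{\hat u\le t+\alpha/8\}$. For each $x$, each of the events $\hat u(x)>u(x)+\alpha/8$ and $\hat u(x)<u(x)-\alpha/8$ has probability at most $\tau/4$. Taking expectations over the codes and using (12), we obtain

$$P_X(u\le t+\alpha/4)\ge\mathbb EP_X(V)-\frac\tau4\ge\mathbb EP_N(V)-\frac\tau2\ge P_N(u\le t)-\frac{3\tau}4\ge\kappa-\tau.$$

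This gives the second inequality in (1). The four failure probabilities sum to at most $0.2$. The learner uses $2n$ labeled and $N$ unlabeled examples, as claimed. ∎
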